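# The Optimal Power Flow Operator on Meshed Networks: Exponential Sensitivity and Intractability

Claude

*Autonomous unpublished manuscript*

**Abstract.** The DC optimal power flow (OPF) operator maps loads to optimal generations. Its worst-case sensitivity is the largest derivative that any choice of costs and limits can produce on a given network. We prove that topology alone forces this quantity to be large. When every bus hosts a generator, the sensitivity between two buses is at least the number of chordless paths joining them, whatever the susceptances. It is therefore $2^{\Omega(w^2)}$ on every planar network of treewidth $w$ and $2^{\Omega(N)}$ on the $N$-bus lattice, and both exponents have the optimal order. On a lattice with generic susceptances, $N_G$ generators placed anywhere force sensitivity $2^{\Omega(\sqrt{N_G})}$. We further show that exponentially large derivatives can occupy a whole interval of loads. Finally, approximating the worst-case sensitivity within a factor $2^{\mathrm{poly}(N)}$ is NP-hard under randomized reductions, even on a prescribed meshed topology with all susceptances in $[0.99,1.01]$.

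## I. Introduction

The DC optimal power flow problem is the linear program that dispatches generators at least cost, subject to Kirchhoff's laws and to limits on generation and line flows. Zhou, Anderson and Low [1] proposed studying it as an operator $\mathcal{OPF}$ from loads to generations. They showed that its possible Jacobians form a finite set, indexed by the independent sets of binding constraints and determined by the network.

The largest absolute entry of these matrices is the *worst-case sensitivity* $C^{\rm wc}$. It is the constant needed for privacy or tracking guarantees that remain valid when costs and limits change. The conclusion of [1] singles out its computation as an open problem. Two questions are involved: how does the network determine the size of $C^{\rm wc}$, and can it be computed efficiently?

We answer both for meshed networks.

1. For every network and all susceptances, the sensitivity of generator $s$ to load $t$ is at least the number of chordless $s$–$t$ paths. No tuning of reactances can make a large meshed network insensitive.
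2. For generic susceptances, the bound persists up to a factor $N_G$ when generators are few and remote, under a disjoint-paths condition. On lattices this covers every generator placement.
3. For suitable costs and limits, one generation oscillates exponentially many times while one load rises by one unit.
4. The worst-case sensitivity is inapproximable on every sufficiently meshed topology of bounded degree.

Results 1, 3 and 4 assume a generator at every bus.

### A. Related Work

Zhou, Anderson and Low [2] proved that radial networks are monotone, so their sensitivity is at most one, and gave a ring with amplification $N-4$. Amplification of prices in a congested loop is known as the spring washer effect [3].

The closest work is by Anderson, Zhou and Low [4]. They define $C^{\rm wc}$, express it as a discrete maximum, and observe that it multiplies across bridges. Chaining small networks therefore gives particular examples with exponential sensitivity. They argue intractability from the discrete form of the problem, without a reduction. Our lower bound applies to every topology and every choice of susceptances.

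For general linear programs the corresponding quantity is the circuit imbalance [5]. It is exponential for several formulations of graph problems [6], and hard to approximate for arbitrary matrices [7], [8]. Computing Lipschitz constants of multiparametric quadratic programs is APX-hard [9]. Those reductions are free to design the constraint matrix, whereas ours must use a nearly unweighted Laplacian of a prescribed graph. We borrow from [7] the device of slightly perturbing a singular basis.

Lower bounds on the condition number of the power flow Laplacian itself appear in [10]. Parametric linear programs with exponentially many pieces are classical [11], and our third result uses repeated folding in the spirit of [12].

### B. Article Outline

Section II defines the model. Section III bounds the sensitivity in terms of topology, and Section IV treats intervals of loads. Section V proves hardness, and Section VI gives examples. Most proofs are in the appendices.

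## II. Background

### Notation

We write $[n]=\{1,\dots,n\}$ and $\mathbf e_v$ for a standard basis vector. A path or cycle is *chordless* if no edge joins two of its nonconsecutive vertices. The number of chordless $s$–$t$ paths in a graph $G$ is $\chi_G(s,t)$. The subgraph induced by $W$ is $G[W]$.

### A. System Model

The network is a connected simple graph $G=(V,E)$ with $N$ buses and susceptances $b_e>0$. Its Laplacian acts on the angles by
$$(\mathbf L\boldsymbol\theta)_v=\sum_{w\sim v}b_{vw}(\theta_v-\theta_w).$$
Each bus has a load $d_v>0$. A nonempty set $U$ of $N_G$ buses hosts generators, and $g_v=0$ for $v\notin U$. The DC-OPF problem is
$$
\begin{aligned}
\underset{\mathbf g,\boldsymbol\theta}{\text{minimize}}\quad&\mathbf f^{\mathsf T}\mathbf g\\
\text{subject to}\quad&\mathbf L\boldsymbol\theta=\mathbf g-\mathbf d,\\
&\underline g_v\le g_v\le\overline g_v&&(v\in U),\\
&\underline p_{uv}\le b_{uv}(\theta_u-\theta_v)\le\overline p_{uv}&&(uv\in E),
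\end{aligned}\tag{1}
$$
where $\mathbf f\ge0$, $\underline{\mathbf g}\ge0$, and angles are taken up to a common constant. Moving each generator to a pendant bus gives the model of [1] and changes no Jacobian.

### B. Worst-Case Sensitivity

A *pattern* is a pair $(M,S)$ with $M\subseteq U$, $S\subseteq E$ and $|M|=|S|+1$. Here $S$ is the set of binding lines and $M$ is the set of generators that are not binding. Consider the system
$$(\mathbf L\boldsymbol\theta)_v=-x\,\mathbb 1[v=t]\quad(v\notin M),\qquad\theta_u=\theta_v\quad(uv\in S).\tag{2}$$
The pattern is *independent* if, for $x=0$, all solutions are constant. In that case the solution for $x=1$ is the *response* to a unit load at $t$. Column $t$ of the Jacobian $\mathbf J(M,S)$ is $\mathbf L\boldsymbol\theta+\mathbf e_t$, restricted to $U$.

By [1, Theorem 3], these matrices are exactly the Jacobians of $\mathcal{OPF}$ at nondegenerate choices of costs, limits and loads. Following [4], define
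$$C^{\rm wc}_{s\leftarrow t}=\max_{(M,S)\text{ independent}}|\mathbf J(M,S)_{st}|,\qquad C^{\rm wc}=\max_{s\in U,\,t\in V}C^{\rm wc}_{s\leftarrow t}.$$

For any $M\subseteq V$ and $S\subseteq E$ with $|M|=|S|+1$, let $D(M,S)$ be the determinant of the $N\times N$ matrix whose rows are the rows of $\mathbf L$ outside $M$, the vectors $(\mathbf e_u-\mathbf e_v)^{\mathsf T}$ for $uv\in S$, and $\mathbf e_1^{\mathsf T}$. A pattern is independent exactly when $D(M,S)\ne0$. The next lemma is a form of the all-minors matrix-tree theorem [13].

**Lemma 1.** *We have $D(M,S)=\sum_F\pm\prod_{e\in F}b_e$. The sum is over the spanning forests $F\subseteq E\setminus S$ that have exactly one bus of $M$ in each component and for which $F\cup S$ is a spanning tree. For an independent pattern with $s\in M$ and $t\notin M$,*
$$|\mathbf J(M,S)_{st}|=\frac{|D((M\setminus\{s\})\cup\{t\},S)|}{|D(M,S)|}.\tag{3}$$
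*All other entries are $0$ or $1$.*

*Proof.* See Appendix A. ∎

### C. Meshed Networks

The graph $G$ has the $h\times h$ lattice as an *induced minor* if there are disjoint connected sets of buses, one for each lattice point, such that two sets are joined by a line exactly when their lattice points are adjacent. We call these the *branch sets*. Large treewidth forces this structure in two settings.

- For an absolute constant $c$, every planar graph of treewidth at least $ch$ has such an induced minor [14].
- For a function $f(h,\Delta)=O(h^{10}+2^{\Delta^5})$, so does every graph of maximum degree at most $\Delta$ and treewidth at least $f(h,\Delta)$ [15].

## III. Sensitivity and Topology

### A. Lower Bound

**Theorem 1.** *Let $U=V$. For all positive susceptances and all buses $s\ne t$,*
$$C^{\rm wc}_{s\leftarrow t}\ \ge\ \chi_G(s,t).$$

The idea is to send power along a chordless path and to congest the rest of the network so that every unused fork diverts part of that power into a generator. We describe the construction inside a connected set $W\ni s,t$, called the *corridor*. Theorem 1 uses $W=V$.

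Let $P=(v_0,\dots,v_k)$ be a chordless path in $G[W]$ from $v_0=s$ to $v_k=t$. Put $P^\circ=\{v_1,\dots,v_k\}$ and
$$Y_P=\{v\notin P^\circ:\ v\in W\text{ or }v\text{ has a neighbor in }P^\circ\}.$$
Each component $K$ of $G[Y_P\setminus\{s\}]$ has a neighbor on $P$. Let $v_i$ be the last such neighbor, and give every $w\in K$ the index $\iota(w)=i$. Also set $\iota(v_i)=i$.

Let $S_P$ consist of a spanning tree of each $K$, together with one line from $K$ to its last neighbor on $P$. Then $|S_P|=|Y_P|-1$. Define
$$B_i=\sum_{\substack{w\in Y_P\cup P^\circ\\ w\sim v_i,\ \iota(w)>i}}b_{v_iw},\qquad A(P)=\prod_{i=0}^{k-1}\frac{B_i}{b_{v_iv_{i+1}}}.$$

Two lemmas, proved in Appendix B, give the theorem. The first shows that $A(P)$ is a lower bound on the amplification. The second is an inequality of Kraft type.

**Lemma 2.** *Suppose $\theta_u=\theta_v$ for $uv\in S_P$, $(\mathbf L\boldsymbol\theta)_{v_i}=0$ for $0<i<k$, and $(\mathbf L\boldsymbol\theta)_t=-x$ with $x\ge0$. Then the drops $\delta_i=\theta_{v_i}-\theta_{v_{i+1}}$ are nonnegative, they all vanish if $x=0$, and $B_0\delta_0\ge xA(P)$.*

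**Lemma 3.** *Summing over the chordless $s$–$t$ paths in $G[W]$,*
$$\sum_P\frac1{A(P)}\le1.$$

*Proof (Theorem 1).* Take $W=V$. By Lemma 3, some $P$ has $A(P)\ge\chi_G(s,t)$. Consider the pattern $(Y_P,S_P)$, where now $Y_P=V\setminus P^\circ$.

Every solution of (2) satisfies $\theta_w=\theta_{v_{\iota(w)}}$ for all $w$. Lemma 2 with $x=0$ therefore shows that the pattern is independent. For $x=1$, the same lemma shows that $\theta_s$ is the largest angle and that
$$\mathbf J_{st}=(\mathbf L\boldsymbol\theta)_s\ge B_0\delta_0\ge A(P).\qquad∎$$

**Corollary 1.** *Let $U=V$, and let $G$ have the $h\times h$ lattice as an induced minor, with $h\ge4$. For all susceptances,*
$$C^{\rm wc}\ge2^{(h-1)(h-4)/6}.$$
*In particular, for treewidth $w\to\infty$, we have $C^{\rm wc}\ge2^{\Omega(w^2)}$ on planar networks and $C^{\rm wc}\ge2^{\Omega(w^{1/5})}$ on networks of bounded degree.*

*Proof.* See Appendix B. ∎

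### B. Upper Bound

**Proposition 1.** *With unit susceptances and any $U$, the sensitivity $C^{\rm wc}$ is at most the number of spanning trees of $G$.*

*Proof.* The denominator of (3) is a positive integer. Each term of the numerator is $\pm1$ and corresponds to a different spanning tree. ∎

The $h\times h$ lattice has $N=h^2$ buses, treewidth $h$, and at most $2^{|E|}\le4^N$ spanning trees. With $U=V$, we conclude that
$$\inf_{\mathbf b>0}\ \log_2C^{\rm wc}=\Theta(N).$$
Hence the planar exponent in Corollary 1 has the optimal order. Section VI shows that Theorem 1 cannot be improved by any constant factor.

### C. Sparse Generation

The generators at $Y_P$ can be replaced by distant ones. Call $P$ *supplied* if $G-P^\circ$ contains $|Y_P|$ vertex-disjoint paths from $Y_P$ to $U$, where paths with a single vertex are allowed. A statement holds for *generic* susceptances if it holds outside the zero set of a nonzero polynomial, and hence on an open dense set of full measure.

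**Theorem 2.** *Let $U$ be arbitrary, and suppose that every chordless $s$–$t$ path in a corridor $W$ is supplied. For generic susceptances,*
$$C^{\rm wc}\ge\chi_{G[W]}(s,t)/N_G.$$

**Corollary 2.** *Place $N_G$ generators at arbitrary distinct buses of an $h\times h$ lattice. For generic susceptances,*
$$C^{\rm wc}\ge2^{\lfloor\sqrt{N_G}/30\rfloor}/N_G.$$

*Proof.* Both statements are proved in Appendix C. ∎

## IV. Sensitivity Along a Load Path

Generation is bounded, so one might hope that large derivatives are confined to a small part of any load interval. We show that this fails. The construction uses the following structure, which is also needed in Section V.

**Definition 1.** A *wheel* consists of a chordless cycle $R$ (the *rim*), a component $Z$ of $G-R$ (the *hub*), and a set of rim buses (the *taps*). Any two taps are at distance at least three in $G$, and all taps have the same number $j\ge1$ of neighbors in $Z$. The neighbors of a tap outside $R\cup Z$ are its *side neighbors*.

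Distinct taps have no common neighbor. We write $z_v$ for the total susceptance between a tap $v$ and the hub.

**Lemma 4.** *If $G$ has maximum degree $\Delta$ and has the $h\times h$ lattice as an induced minor, with $h\ge4$, then it has a wheel with at least $(h-3)^2/(2\Delta^3)$ taps.*

**Theorem 3.** *Let $U=V$, let all susceptances lie in $[1,\beta]$, and let $r$ be an integer with $(1+1/\beta)^r\ge2\beta^2$. Suppose that $G$ has a wheel with at least $k(r+1)+2$ taps, where $k\ge1$. Then there are buses $s,t$, costs, limits and a load vector $\mathbf d^0$ with the following properties.*

- *For every $x\in[0,1]$, problem (1) with load $\mathbf d^0+x\mathbf e_t$ has a unique optimal generation $\mathbf g(x)$.*
- *The function $g_s$ has $2^k$ affine pieces. They alternately rise and fall across one common interval of length at least one.*
- *Every piece has slope of magnitude at least $2^k$.*

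*Proof.* Lemma 4 and Theorem 3 are proved in Appendix D. ∎

On a lattice with fixed $\beta$, we may take $k=\Omega(N)$. The load segment then meets $2^{\Omega(N)}$ different binding sets, and the derivative is exponentially large in each of them.

## V. Computation

An instance of Exact Cover consists of sets $A_1,\dots,A_n\subseteq[p]$ and asks whether some subfamily partitions $[p]$. This problem is NP-complete [16]. The following reduction does not choose the topology.

**Theorem 4.** *A randomized polynomial-time algorithm does the following. Its input is an Exact Cover instance with $n$ sets, a graph $G$ with $U=V$, a wheel in $G$ with at least $3n+1$ taps, and an integer $K\ge1$ in unary. It returns rational susceptances in $[0.99,1.01]$, buses $s,t$ and a number $\Lambda\ge2^N$ such that:*

- *if an exact cover exists, then $C^{\rm wc}_{s\leftarrow t}\ge\Lambda^K$;*
- *otherwise $C^{\rm wc}\le\Lambda$ with probability at least $3/4$.*

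*Proof.* See Appendix E. ∎

The two sides of the rim act as chains of attenuators, and an exact cover makes their outputs nearly cancel. The difficulty is to exclude near-cancellation in all the other patterns of a graph that we do not control. Lemma 1 makes this possible, because every determinant is affine in each susceptance.

**Corollary 3.** *Fix an integer $a\ge1$. Consider approximating $C^{\rm wc}$ within a factor $2^{N^a}$, or $\log C^{\rm wc}$ within a factor $N^a$, when $U=V$ and all susceptances lie in $[0.99,1.01]$.*

1. *On square lattices, neither task has a polynomial-time algorithm unless $\mathrm{NP}\subseteq\mathrm{BPP}$.*
2. *Let $G_1,G_2,\dots$ be any graphs of bounded degree such that $G_w$ has treewidth at least $w$ and size polynomial in $w$. On this family, neither task has a polynomial-time algorithm unless $\mathrm{NP}\subseteq\mathrm{P/poly}$.*

*Proof.* With $K=N^{2a}+2$, either approximation separates the two cases of Theorem 4. On a lattice, the wheel of Lemma 4 is explicit. For the second statement, [15] and Lemma 4 give a wheel with $3n+1$ taps in some $G_w$ with $w$ polynomial in $n$. This graph and its wheel serve as advice, and $\mathrm{BPP/poly}=\mathrm{P/poly}$. ∎

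## VI. Illustrative Examples

Take a four-bus ring with unit susceptances, in which $s$ and $t$ are opposite and $u,u'$ are the other two buses. Let the line $u't$ and the generators at $u$ and $t$ be binding. An extra unit of load at $t$ must arrive through $u$, so $\theta_s-\theta_t$ rises by two. Since $u'$ moves with $t$, two more units flow from $s$ to $u'$. Generator $s$ therefore rises by three and generator $u'$ falls by two.

Theorem 1 compounds this effect over the forks of a path. On a $20\times20$ lattice, the count in Appendix B gives $C^{\rm wc}\ge2^{56}$ for every choice of susceptances.

To see that Theorem 1 is sharp, join $s$ and $t$ by $m\ge2$ paths of length two, so that $\chi_G(s,t)=m$. Give the lines at $s$ susceptance $1$ and the lines at $t$ susceptance $\lambda$. A nonzero $\mathbf J_{st}$ requires $s\in M$ and $t\notin M$. This leaves $m$ binding constraints, each attached to one of the $m$ middle buses.

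If some middle bus has two of them, then $\theta_s=\theta_t$ and $|\mathbf J_{st}|=1/\lambda$. Otherwise each middle bus has exactly one. Per unit of $\theta_s-\theta_t$, the flows leaving $s$ and entering $t$ through that bus are then
$$(0,\lambda),\qquad(1,0),\qquad\text{or}\qquad\Big(\frac\lambda{1+\lambda},\frac\lambda{1+\lambda}\Big).$$
The ratio of the totals is largest with $m-1$ buses of the second type and one of the third. Hence
$$C^{\rm wc}_{s\leftarrow t}=m+\frac{m-1}{\lambda},$$
which tends to $\chi_G(s,t)$ as $\lambda\to\infty$.

## VII. Conclusion

Chordless paths force sensitivity of the OPF operator regardless of the susceptances. On large meshed networks with widespread generation, the worst-case sensitivity is exponentially large and hard to approximate. Useful privacy or tracking guarantees for such networks must therefore use information about the actual limits and costs.

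Two questions remain open. We do not know whether the exponent $\sqrt{N_G}$ in Corollary 2 can be raised to $N_G$, or whether the reduction in Theorem 4 can be made deterministic.

## Appendix A: Proof of Lemma 1

Let $\mathbf C$ be an oriented incidence matrix, so that $\mathbf L=\mathbf C\,\mathrm{diag}(\mathbf b)\,\mathbf C^{\mathsf T}$. Expanding the Laplacian rows by multilinearity gives
$$D(M,S)=\sum_{|F|=N-|M|}\pm\det(\mathbf C_{V\setminus M,F})\,\det[\mathbf C_F\ \ \mathbf C_S\ \ \mathbf e_1]\prod_{e\in F}b_e,$$
where $\mathbf C_F$ denotes the columns indexed by $F$. The first determinant is $\pm1$ if $F$ is a spanning forest with one bus of $M$ in each component, and is zero otherwise. The second is $\pm1$ if $F$ and $S$ are disjoint and together form a spanning tree, and is zero otherwise.

Let $\mathbf H$ be the matrix defining $D(M,S)$. For $s\in M$ and $t\notin M$, the response is minus the column of $\mathbf H^{-1}$ that corresponds to row $t$ of $\mathbf L$. By Cramer's rule, its product with row $s$ of $\mathbf L$ has the absolute value in (3).

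If $s\notin M$, then $\mathbf J_{st}=0$ by (2). If $t\in M$, the response is constant and column $t$ is $\mathbf e_t$. ∎

## Appendix B: Proofs Related to Theorem 1

*Proof (Lemma 2).* Let $i\ge1$. Every neighbor $w\ne v_{i-1}$ of $v_i$ has $\iota(w)\ge i$. For $w$ on the path this holds because $P$ is chordless, and otherwise it follows from the definition of $\iota$. Also $\theta_w=\theta_{v_{\iota(w)}}$.

The equation at $t$ therefore reads $b_{v_{k-1}v_k}\delta_{k-1}=x$. For $0<i<k$, the equation at $v_i$ reads
$$b_{v_{i-1}v_i}\delta_{i-1}=\sum_{w\sim v_i,\ \iota(w)>i}b_{v_iw}\,(\delta_i+\dots+\delta_{\iota(w)-1}).$$
By backward induction, every drop is a nonnegative multiple of $x$, and $b_{v_{i-1}v_i}\delta_{i-1}\ge B_i\delta_i$. Chaining these inequalities gives $B_0\delta_0\ge xA(P)$. ∎

*Proof (Lemma 3).* Grow a random path from $s$. Given the current prefix $(v_0,\dots,v_i)$ with $v_i\ne t$, call $w$ *admissible* if $(v_0,\dots,v_i,w)$ begins some chordless $s$–$t$ path in $G[W]$. Choose an admissible $w$ with probability proportional to $b_{v_iw}$. The process ends in a chordless $s$–$t$ path.

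Fix such a path $P$, and let $w$ be admissible after its prefix $(v_0,\dots,v_i)$. We claim that $\iota(w)>i$. If $w$ lies on $P$, then $w=v_{i+1}$ because $P$ is chordless. Otherwise, take a path witnessing that $w$ is admissible and follow it from $w$ until it first meets $P$. It does so at some $v_{i'}$ with $i'>i$, since it cannot revisit the prefix. The buses traversed before $v_{i'}$ lie in one component of $G[Y_P\setminus\{s\}]$. Hence $\iota(w)\ge i'>i$.

The admissible lines at step $i$ thus have total susceptance at most $B_i$. So the process produces $P$ with probability at least $1/A(P)$. These probabilities sum to one. ∎

*Proof (Corollary 1).* In the lattice, form strips from rows $3i-2$ and $3i-1$, for $1\le i\le\lfloor(h+1)/3\rfloor$. Traverse the strips in alternating directions, entering each in its lower row and leaving in its upper row. Pass between consecutive strips through the end point of the separating row.

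Inside a strip, change rows at any odd-sized subset of the even columns in $\{2,\dots,h-1\}$. No two of these columns are adjacent, so the resulting path is chordless. All these paths have the same end points and different vertex sets. The base-two logarithm of their number is
$$\Big\lfloor\frac{h+1}3\Big\rfloor\Big(\Big\lfloor\frac{h-1}2\Big\rfloor-1\Big)\ge\frac{(h-1)(h-4)}6.$$

Fix $s$ and $t$ in the branch sets of the two end points. For each lattice path above, take a shortest $s$–$t$ path in the subgraph induced by its branch sets. This path is chordless in $G$. It meets every one of those branch sets, because only consecutive ones are adjacent. Different lattice paths therefore give different paths in $G$. Theorem 1 proves the first claim, and the others follow from Section II-C. ∎

## Appendix C: Proofs of Theorem 2 and Corollary 2

*Proof (Theorem 2).* For each $P$, fix the supplying paths and let $M_P$ be the set of their end points in $U$. Then $(M_P,S_P)$ is a pattern, and $M_P\cap P^\circ=\emptyset$.

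The supplying paths together with $P$ form a forest with one bus of $M_P$ in each component. Attach the remaining buses one at a time to obtain a spanning forest $F$ with the same property.

The lines of $P$ and $S_P$ form a tree on $Y_P\cup P^\circ$, and each supplying path meets this tree only in its first bus. Hence $F$ is disjoint from $S_P$, and $F\cup S_P$ is a spanning tree. Distinct forests give distinct monomials in Lemma 1, so $D(M_P,S_P)$ is a nonzero polynomial in $\mathbf b$.

Take $\mathbf b$ with $\prod_PD(M_P,S_P)\ne0$. By Lemma 3, choose $P$ with $A(P)\ge\chi_{G[W]}(s,t)$. The response of $(M_P,S_P)$ to a unit load at $t$ satisfies the hypotheses of Lemma 2. So the lines that carry flow out of $s$ carry at least $B_0\delta_0\ge A(P)$ in total.

A flow induced by angles has no directed cycle. It therefore decomposes into simple paths of total value $\sum_v\max\{(\mathbf L\boldsymbol\theta)_v,0\}$. Consequently
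$$A(P)\le\sum_v\max\{(\mathbf L\boldsymbol\theta)_v,0\}\le\sum_{i\in U}|\mathbf J_{it}|\le N_G\,C^{\rm wc}.\qquad∎$$

*Proof (Corollary 2).* Put $\ell=\lfloor\sqrt{N_G}/30\rfloor$. A pattern with $S=\emptyset$ gives $C^{\rm wc}\ge1$, so we may assume $\ell\ge1$. Since $h\ge30\ell$, we can choose coordinates in which the lattice contains $\{-13\ell,\dots,16\ell\}^2$.

Let $W$ consist of the squares $\{3i,3i+1\}\times\{i,i+1\}$ for $0\le i<\ell$ and the connecting buses $(3i-1,i)$ for $0\le i\le\ell$. With $s=(-1,0)$ and $t=(3\ell-1,\ell)$, we have $\chi_{G[W]}(s,t)=2^\ell$. It remains to show that each of these paths $P$ is supplied.

The path $P$ is a staircase with $|P^\circ|=4\ell$, and its unit rises occur in nonadjacent columns. So every bus of $Y_P$ is either $s$, or the right neighbor of $t$, or directly above or below the part of $P$ in its column. This gives $|Y_P|\le6\ell+3\le9\ell$. From these buses draw straight rays to the left, to the right, upward or downward, respectively, each containing $13\ell$ buses. The rays are disjoint and avoid $P^\circ$.

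Suppose that $P$ is not supplied. By Menger's theorem, some set $X$ with $|X|<|Y_P|$ meets every path from $Y_P$ to $U$ in $G-P^\circ$. The set $X\cup P^\circ$ has fewer than $13\ell$ buses. Let $\Gamma$ be the union of all rows and columns that avoid it.

The set $\Gamma$ is connected and omits fewer than $169\ell^2<N_G$ buses, so it contains a generator. Some ray avoids $X$. That ray meets $13\ell$ different rows or $13\ell$ different columns, so it meets $\Gamma$. This gives a path from $Y_P$ to $U$ that avoids $X\cup P^\circ$, a contradiction. ∎

## Appendix D: Proofs of Lemma 4 and Theorem 3

*Proof (Lemma 4).* Let $m=\lfloor(h+1)/4\rfloor$. In the lattice, form a comb from the points $(x,2)$ with $2\le x\le4m-2$ and the points $(4i-2,y)$ with $i\in[m]$ and $2\le y\le h-1$. The points at $\ell_\infty$-distance exactly one from the comb form a chordless cycle. At least $2m(h-3)\ge(h-3)^2/2$ of them are adjacent to the comb.

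Let $R$ be a shortest cycle in $G$ that runs through the branch sets of this lattice cycle in order, meeting each in a nonempty path. A chord would lie within one branch set or join two consecutive ones, and would give a shorter cycle of the same kind. So $R$ is chordless. Let $Z$ be the component of $G-R$ that contains the branch sets of the comb.

Consider a branch set on the cycle that is adjacent to the comb. Enter it from the comb and walk inside it until first meeting $R$. The bus reached has a neighbor in $Z$. This yields at least $(h-3)^2/2$ rim buses with hub neighbors.

A greedy choice retains a fraction $1/(\Delta^2+1)$ of them at pairwise distance at least three. A fraction $1/(\Delta-2)$ of those have the same number of hub neighbors. Finally, $(\Delta^2+1)(\Delta-2)\le\Delta^3$. ∎

*Proof (Theorem 3).* Orient the rim, and write $v^-$ and $v^+$ for the predecessor and successor of $v$. Select taps in this order: $t$, then $k$ groups each consisting of one *folding* tap followed by $r$ *amplifying* taps, then $s$.

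*Limits.* Fix a hub bus $o$ with $\theta_o=0$. List the other buses as $w_1,\dots,w_{N-1}$, and give each an earlier neighbor (or $o$) as its parent, as follows.

1. List the hub along a spanning tree rooted at $o$.
2. List $t$ with a hub neighbor as parent. Then list $t^-$ and the side neighbors of $t$, with parent $t$.
3. List the rim from $t^+$ to $s^+$, each bus having its predecessor as parent. Immediately after each selected tap, list its side neighbors, with the tap as parent.
4. List each remaining bus after one of its neighbors, which becomes its parent.

Impose the line limit $\theta_w\ge\theta_{\mathrm{parent}(w)}$ for each listed bus, with two modifications.

- If $v$ is $t$, a folding tap or an amplifying tap, replace the constraint for $v^+$ by the generation limit $g_v\le d^0_v$. This reads $(\mathbf L\boldsymbol\theta)_v+x\,\mathbb 1[v=t]\le0$.
- At a folding tap $v$, add the line limit $\theta_v\ge\theta_{v'}+\mu_v$, where $v'$ is a hub neighbor and $\mu_v$ is chosen below.

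These constraints use distinct lines and generators. Each bounds one angle from below by an affine function of $x$ and of earlier angles. Let $\boldsymbol\theta^*(x)$ be obtained by setting each angle in turn equal to its largest lower bound.

Choose $\mathbf d^0$ so large that all generations along $\boldsymbol\theta^*(x)$, $x\in[0,1]$, are positive. Set the lower generation limits to zero, and make every other unspecified limit slack along this path.

*Costs.* For a feasible $\boldsymbol\theta$, let $\sigma_i\ge0$ be the excess of $\theta_{w_i}$ over its largest lower bound. The bounds are Lipschitz in the earlier angles. By induction there is a constant $\kappa$, independent of $x$, such that
$$|\theta_{w_i}-\theta^*_{w_i}-\sigma_i|\le\kappa\sum_{i'<i}\sigma_{i'}.$$
For $0<\varepsilon<1$ it follows that
$$\sum_i\varepsilon^i(\theta_{w_i}-\theta^*_{w_i})\ge\Big(1-\frac{\kappa\varepsilon}{1-\varepsilon}\Big)\sum_i\varepsilon^i\sigma_i.$$
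For small $\varepsilon$, the vector $\boldsymbol\theta^*(x)$ is therefore the unique minimizer of $\sum_i\varepsilon^i\theta_{w_i}$.

Solve $\mathbf L\mathbf f=\sum_i\varepsilon^i(\mathbf e_{w_i}-\mathbf e_o)$, which is possible because the right side has zero sum. Add a constant to make $\mathbf f\ge0$. Then $\mathbf f^{\mathsf T}\mathbf g=\sum_i\varepsilon^i\theta_{w_i}+\mathbf f^{\mathsf T}\mathbf d$, so $\boldsymbol\theta^*(x)$ is the unique solution of (1).

*The optimal path.* In $\boldsymbol\theta^*$, the hub and $t$ have angle zero, and $\theta_{t^+}=x/b_{tt^+}$. Between selected taps the angle is copied along the rim. At a folding or amplifying tap $v$, put $u=\theta_{v^-}$, $a=b_{v^-v}$ and $c=b_{vv^+}$. Then
$$\theta_{v^+}=\theta_v+\frac{a(\theta_v-u)+z_v\theta_v}{c}.$$

At an amplifying tap $\theta_v=u$, so the slope in $u$ is $1+z_v/c\ge1+1/\beta$. At a folding tap $\theta_v=\max\{u,\mu_v\}$, so the two slopes are $-a/c$ and $1+z_v/c$. Both have magnitude at least $1/\beta$. Choose the $\mu_v$ in order, so that the two end points of the range of $u$ have the same image.

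Each group now maps its input interval onto its output interval by two affine branches, both onto, with slopes of magnitude at least $2\beta$. In particular it multiplies the length of the interval by at least $\beta$.

Finally, $g_s=d^0_s+z_s\theta_s$ and $z_s/b_{tt^+}\ge1/\beta$. Thus $g_s$ has $2^k$ alternating pieces with a common range of length at least $\beta^{k-1}\ge1$. Their slopes have magnitude at least $(2\beta)^k/\beta\ge2^k$. ∎

## Appendix E: Proof of Theorem 4

*Encoding.* Put $q=p+n$. For $i\in[n]$, define vectors in $\{0,1\}^q$ by
$$\mathbf u_{2i-1}=(\mathbf 1_{A_i},\mathbf e_i),\qquad\mathbf u_{2i}=(\mathbf 0,\mathbf e_i).$$
An exact cover selects one vector from each pair so that the selected vectors sum to the all-ones vector $\mathbf 1$. Conversely, suppose that
$$\sum_{i=1}^{2n}\epsilon_i\mathbf u_i=\mathbf 1,\qquad\epsilon_i\in\{-1,0,1\}.\tag{4}$$
The last $n$ coordinates force each $(\epsilon_{2i-1},\epsilon_{2i})$ to be $(1,0)$ or $(0,1)$. The first $p$ coordinates then describe an exact cover.

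*Susceptances.* Name $3n+1$ taps in cyclic order as
$$s,\ v_1,\dots,v_{2n},\ t,\ w_{n-1},\dots,w_1.$$
The *feed line* of $v_i$ is the rim line preceding it. The feed line of $t$ or $w_i$ is the rim line following it. For each named tap $v\ne s$, let $a(v)$ be its feed line, and designate one of its $j$ hub lines as $e(v)$.

Introduce variables $y_1,\dots,y_q$, and a variable $x_e$ for every undesignated line. Write $\mathbf y^{\mathbf u}=\prod_iy_i^{u_i}$, and put
$$\gamma_{v_i}=\mathbf y^{\mathbf u_i},\qquad\gamma_{w_i}=1,\qquad\gamma_t=\mathbf y^{\mathbf 1}+\eta.$$
Set $b_e=x_e$ on undesignated lines, and
$$b_{e(v)}=x_{a(v)}\big((1+j)\gamma_v-1\big)-\sum_{e}x_e,$$
where the sum is over the other $j-1$ hub lines at $v$. This choice gives
$$1+z_v/b_{a(v)}=(1+j)\gamma_v.\tag{5}$$

Define
$$\rho=N(q+1),\qquad T=4\rho\,2^{N+|E|},\qquad Q=700NqT,$$
$$\Lambda=2N\,2^{N+|E|}Q^\rho,\qquad\eta=\frac1{2\Lambda^K}.$$
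Draw all $x_e$ and $y_i$ independently and uniformly from $\{1+i/Q:i\in[T]\}$. All numbers have polynomial bit length.

With $\delta=1/(700Nq)$, every variable lies in $[1,1+\delta]$ and every $\gamma_v$ lies in $[1,1+3q\delta]$. Since $j<N$,
$$1-N\delta\le b_{e(v)}\le1+7Nq\delta.$$
All susceptances therefore lie in $[0.99,1.01]$.

*An exact cover exists.* Call the $n$ taps $v_i$ selected by the cover, and all the taps $w_i$, *active*. Let $M$ consist of all buses except $t$ and the active taps, so that $|M|=N-2n$.

Delete from the rim the feed lines of $t$ and of the active taps, leaving $2n$ arcs. Add a spanning tree of the hub, and the lines joining $t$ and the active taps to their side neighbors. The result is a forest with $2n+1$ components. Extend it to a spanning forest $S$ by attaching the remaining buses one at a time. Then $|S|=|M|-1$.

Let $\boldsymbol\theta$ be constant on each component of $S$, with value $0$ on the hub and $\alpha$ at $s$. If $v$ is $t$ or an active tap, and $v'$ is the other end of its feed line, then (5) gives
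$$(\mathbf L\boldsymbol\theta)_v=b_{a(v)}\big((1+j)\gamma_v\theta_v-\theta_{v'}\big).$$
The equation $(\mathbf L\boldsymbol\theta)_v=0$ at an active tap thus divides the angle by $(1+j)\gamma_v$. These equations determine all angles as multiples of $\alpha$ with coefficients in $[0,1]$. In particular,
$$\theta_t=\frac{\alpha}{(1+j)^n\mathbf y^{\mathbf 1}},\qquad\theta_{t'}=\frac{\alpha}{(1+j)^{n-1}},\qquad(\mathbf L\boldsymbol\theta)_t=\frac{\alpha\,b_{a(t)}\,\eta}{(1+j)^{n-1}\mathbf y^{\mathbf 1}}.$$

The last expression vanishes only for $\alpha=0$, so the pattern is independent. The response to a unit load at $t$ has $|\alpha|\ge1/(2\eta)$. No two terms of $(\mathbf L\boldsymbol\theta)_s$ have opposite signs, and $z_s\ge1$. Therefore
$$|\mathbf J_{st}|\ge|\alpha|\ge\Lambda^K.$$

*No exact cover exists.* Fix any $(M,S)$ with $|M|=|S|+1$. By Lemma 1, $D(M,S)$ is affine in each susceptance. Each $\gamma_v$ enters only $b_{e(v)}$, and does so affinely. Hence
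$$D(M,S)=\Phi_0+\gamma_t\Phi_1=\Phi+\eta\,\Phi_1,\qquad\Phi:=\Phi_0+\mathbf y^{\mathbf 1}\Phi_1.$$
Here $\Phi_0$ and $\Phi_1$ are integer polynomials in $(\mathbf x,\mathbf y)$, and the $\mathbf y$-exponent of each of their monomials is a subset sum of $\mathbf u_1,\dots,\mathbf u_{2n}$.

A monomial common to $\Phi_0$ and $\mathbf y^{\mathbf 1}\Phi_1$ would give a solution of (4), so there is none. If $\Phi$ is the zero polynomial, then so are $\Phi_0$ and $\Phi_1$, and the pattern is not independent.

Otherwise $\Phi$ is a nonzero polynomial of degree at most $\rho$. By the Schwartz–Zippel lemma [17], it vanishes at the sampled point with probability at most $\rho/T$. There are at most $2^{N+|E|}$ pairs $(M,S)$. With probability at least $3/4$, therefore, none of these nonzero polynomials vanishes. Since $Q^\rho\Phi$ takes an integer value, each of them then satisfies $|\Phi|\ge Q^{-\rho}$.

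All susceptances are at most $2$, so Lemma 1 gives
$$|D(M,S)|\le2^{N+|E|},\qquad|\Phi_1|=(1+j)\,x_{a(t)}\left|\frac{\partial D(M,S)}{\partial b_{e(t)}}\right|\le N2^{N+|E|}.$$
Since $\eta\le1/\Lambda$, every independent pattern has $|D(M,S)|\ge Q^{-\rho}/2$. Equation (3) now yields
$$C^{\rm wc}\le2\cdot2^{N+|E|}Q^\rho\le\Lambda.\qquad∎$$
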